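# How Much Is Timing Worth in Pricing Fresh Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sells data updates to one destination, whose cost grows with the age of information (AoI) and is known to the source. For convex age costs, Zhang, Arafa, Huang, and Poor showed that time-dependent prices earn no more than a flat price, yet more than half of the optimal profit. We study how far these two statements extend to arbitrary nondecreasing age costs. Time-dependent pricing earns at most twice the flat-price profit when the operational cost is linear, and at most three times when it is convex. Examples reach $1.62$ and $2.62$. For bounded age costs and a horizon tending to infinity, the exact worst-case factors are $\ln 4$ and $1+\ln4$. If the source may sell packages of up to $r$ timed updates, these exact factors become $\gamma_r=2\ln(1+\sqrt r)$ and $1+\gamma_r$. Against the optimal profit, such packages lose a worst-case factor of $\ln(K^*+1)/\gamma_r$, up to an additive $5$, where $K^*$ is the socially optimal number of updates. For time-dependent pricing, the worst-case loss lies between $\log_4(K^*+1)$ and $\log_4(K^*+1)+1$.

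## I. Introduction

### A. Motivation

The value of a data update depends on when it arrives, so a seller of updates may hope to gain by varying its price over time. Zhang *et al.* [1] found that this hope fails when the destination's age cost is convex. The best time-dependent scheme then sells a single update, and a flat price does equally well. They also showed that quantity-based pricing is optimal and earns less than twice as much.

Many age costs are not convex. An estimation error saturates once the data are old, a freshness requirement acts as a threshold, and logarithmic costs are also in use [3], [4]. The journal version of [1] treats general increasing costs for quantity-based pricing. It leaves the finite-horizon time-dependent problem open for such costs, because that problem is non-convex [2, footnote 11]. This leads to our first question.

**Question 1.** *Over all nondecreasing age costs, how much more than a flat price can the source earn by exploiting time?*

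### B. Solution Approach and Contributions

We bound the non-convex problem without solving it. The best flat price limits how quickly the age cost can grow from one time scale to the next. Under this limit, the price of an update is controlled by the entropy of the way it splits the surrounding interval.

The same argument applies to packages of several timed updates. These interpolate between time-dependent pricing and full surplus extraction, which raises a second question.

**Question 2.** *How much of the optimal profit can be earned with packages of at most $r$ updates?*

Let $\gamma_r=2\ln(1+\sqrt r)$. Time-dependent pricing is the case $r=1$, where $\gamma_1=\ln4$. All our results concern a single destination with a known age cost.

- *Exact Long-Run Value of Timing.* For bounded age costs and long horizons, the largest gain over a flat price is a factor of $\gamma_r$ under linear operational costs and $1+\gamma_r$ under convex ones. Smooth concave age costs approach both constants (Theorem 2).
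- *Bounds for Every Horizon.* For any age cost and horizon, these constants are exceeded by at most $4$ (Theorem 1). For $r=1$, the worst-case gain lies in $[1.62,2]$ under linear costs and in $[2.62,3]$ under convex costs (Theorem 3).
- *Loss Against Optimal Pricing.* The factor $2$ of [1] becomes $\log_4(K^*+1)$, up to an additive $1$. For packages it becomes $\ln(K^*+1)/\gamma_r$, up to an additive $5$ (Theorem 4).

Section II reviews related work and Section III gives the model. Sections IV and V analyze flat and timed prices. Section VI compares them with quantity-based pricing. Section VII gives numerical examples, and Section VIII concludes.

## II. Related Work

Non-linear age costs are studied in [3], [4] from the viewpoint of sampling and queueing. On the economic side, [5] and [6] consider a destination that pays for the acquisition of updates, and [7] studies subscriptions in a gossip network.

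Our destination has a submodular valuation over update times, so the item-pricing literature is also relevant. Balcan *et al.* [8] showed that, with unlimited supply, a single price earns a logarithmic fraction of the welfare. Pricing at marginal values for a known submodular buyer appears in Babaioff *et al.* [9] and Lev *et al.* [10], together with logarithmic bounds. Our package menus are deterministic buy-many menus in the sense of [11].

These general results do not give a constant bound for Question 1. For $K$ additive items worth $1,1/2,\dots,1/K$, item prices already beat a flat price by a factor of about $\ln K$. Wilson [12] observed that a seller with limited capacity can benefit from two prices, and our construction for convex operational costs uses a related effect.

The closest works are [1] and [2], from which we take the model. Proposition 1 below is a routine extension to packages of their reduction to interarrival times, and of the marginal pricing in [9], [10]. Our contributions are the comparisons in Theorems 1–4 and the accompanying constructions.

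## III. System Model

### A. System Overview

*1) Updates and Age Cost.* An update policy is a finite set $\mathcal S\subset(0,T)$. Its $K=|\mathcal S|$ updates cut $[0,T]$ into gaps $x_1,\dots,x_{K+1}$. The AoI is zero at the start of each gap and grows at unit rate. The age cost $f:[0,\infty)\to[0,\infty)$ is any nondecreasing function. With $F(x)=\int_0^xf(t)\,dt$, the destination's saving from $\mathcal S$ is
$$V(\mathcal S)=F(T)-\sum_{k=1}^{K+1}F(x_k).$$

An update that splits a gap into lengths $x$ and $y$ saves $F(x+y)-F(x)-F(y)$. This is nonnegative and nondecreasing in $x$ and $y$, so $V$ is monotone and submodular. Since $F$ is convex, equal gaps are best for a given $K$. They save
$$V_K=F(T)-(K+1)F\big(T/(K+1)\big).$$

*2) Operational Cost.* The source pays $C(K)$, where $C$ is convex and nondecreasing with $C(0)=0$. We set $\chi=0$ if $C$ is linear and $\chi=1$ otherwise.

### B. Stackelberg Game

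In Stage I the source commits to a pricing scheme. In Stage II the destination maximizes its saving minus its payment, and ties are broken in the source's favor. Profit is payment minus operational cost. We compare the supremal profits of four classes of schemes.

- *Flat pricing* ($\Pi_0$): every update has the same price.
- *Time-dependent pricing* ($\Pi_t$): an update at time $t$ costs $p(t)$.
- *$r$-package pricing* ($\Pi_r$, for an integer $r\ge1$): the source posts a menu of packages. Each is a set of at most $r$ update times with a nonnegative price. The destination may buy any finite collection and receives its union.
- *Quantity-based pricing* ($\Pi_q$): the $k$th update costs $p_q(k)$.

A price above $F(T)$ removes an update from sale, so $\Pi_1=\Pi_t$. As in [1], [2],
$$\Pi_q=\sup_{K\ge0}\,[V_K-C(K)].$$
Indeed, no scheme collects more than the saving. Conversely, the source can charge $V_K$ for the first update, give away the next $K-1$, and withhold the rest. A maximizer $K^*$ is a socially optimal number of updates. We have $\Pi_0\le\Pi_t\le\Pi_r\le\Pi_q$.

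Replacing $f(t)$ by $Tf(Tt)$ rescales the horizon to $1$. **We take $T=1$ in all proofs except that of Theorem 2.**

## IV. Flat Pricing Scheme

### A. Destination's Update Policy in Stage II

Define
$$h(x)=xf(x)-F(x)=\int_0^x[f(x)-f(t)]\,dt,\qquad m(n)=h(1/n)\quad(n\ge1).$$
The function $h$ is nonnegative and nondecreasing, so $m$ is nonincreasing. The locally Lipschitz function $nF(1/n)$ has derivative $-m(n)$ almost everywhere. Hence the marginal saving of the $K$th update is
$$v_K=V_K-V_{K-1}=\int_K^{K+1}m(n)\,dn.$$
At a flat price $p$, buying $K\ge1$ updates is optimal exactly when $v_{K+1}\le p\le v_K$.

### B. Source's Flat Pricing in Stage I

It follows that
$$\Pi_0=\max\Big\{0,\ \sup_{K\ge1}\,[Kv_K-C(K)]\Big\}.\tag{1}$$
The next lemma replaces a convex operational cost by a linear one.

**Lemma 1.** *For every $K_0\ge1$ there is $c\ge0$ such that $cK_0=C(K_0)+\chi\Pi_0$ and the function $\mu=m-c$ satisfies*
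$$\int_K^{K+1}\mu\le\frac{\Pi_0}{K}\qquad\text{for all integers }K\ge1.\tag{2}$$

*Proof.* The first equation defines $c$. If $C$ is linear, then $c$ is its slope and (2) follows from (1).

Otherwise, for $K\le K_0$, convexity gives $C(K)/K\le C(K_0)/K_0\le c$. So (1) yields $v_K\le c+\Pi_0/K$. For $K>K_0$ we have $v_K\le v_{K_0}\le c$. ∎

Multiplying $f$ and $C$ by a positive constant multiplies all profits by that constant. To prove an upper bound $A\Pi_0$, it therefore suffices to prove the bound $A$ whenever $\Pi_0\le1$. In that case, (2) and the monotonicity of $\mu$ give
$$\int_w^{K+1}\mu\le\frac{K+1-w}{K}\quad(K\le w\le K+1),\qquad \mu(n)\le\frac1K\quad(n\ge K+1).\tag{3}$$

**Lemma 2.** *Suppose that $\mu$ satisfies (3), and let $1\le u\le v$. If $J=\lfloor v\rfloor\ge2$, then*
$$\int_u^v\mu\le\int_u^v\frac{dn}{\lfloor n\rfloor}+\frac{v-J}{J(J-1)}.\tag{4}$$
*If $\mu\ge0$ on $[1,2]$, then for all $1\le u\le v$,*
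$$\int_u^v\mu\le\ln\frac vu+\frac2u.\tag{5}$$

*Proof.* Cut $[u,v]$ at the integers. Apply the first part of (3) to the pieces left of $J$, and use $\mu\le1/(J-1)$ on the remaining piece. This gives (4).

Next, $1/\lfloor n\rfloor\le1/n+2/n^2$. For $J\ge2$ we also have $1/(J(J-1))\le2/(J+1)\le2/v$. So (4) implies (5) when $v\ge2$. When $v<2$, we have $\int_u^v\mu\le\int_1^2\mu\le1\le2/u$. ∎

## V. Time-Dependent and Package Pricing Schemes

### A. Destination's Update Policy in Stage II

A *run* is a set of $\ell\ge1$ consecutive updates of $\mathcal S$. It touches $\ell+1$ gaps $y_0,\dots,y_\ell$, whose sum $L$ is its *span*. Its *value* is the saving lost when it is removed from $\mathcal S$, namely $F(L)-\sum_iF(y_i)$. The value is nondecreasing in each $y_i$.

**Proposition 1.** *Let $\mathcal S$ be an optimal response to an $r$-package scheme. Then $\mathcal S$ has a partition into runs of at most $r$ updates whose total value is at least the payment. Conversely, for any policy and any such partition, some $r$-package scheme sells that policy for the total value of the runs.*

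*Proof.* Assign each update of $\mathcal S$ to one purchased package that contains it. Let $B$ be the set assigned to a given package. Canceling that package loses no update outside $B$, so its price is at most $V(\mathcal S)-V(\mathcal S\setminus B)$. The maximal runs in $B$ touch disjoint sets of gaps. This difference is therefore the sum of their values.

For the converse, offer only the given runs, each at its value. By submodularity, adding a missing run to any collection never lowers the destination's payoff. Buying all runs is thus optimal. ∎

The first part uses only the destination's freedom to cancel one bill. It also covers a price $p(t,k)$ whose counter $k$ restarts in each billing cycle, provided that at most $r$ updates are bought per cycle. Theorem 1 below holds for those schemes too.

### B. Source's Pricing Design in Stage I

Given $c\ge0$ and $\mu=m-c$, the *net value* of a run is its value minus $c\ell$. Since $F(L)/L-F(y)/y=\int_{1/L}^{1/y}m$ and $\sum_iy_i(1/y_i-1/L)=\ell$,
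$$F(L)-\sum_{i=0}^{\ell}F(y_i)-c\ell=\sum_{i=0}^{\ell}y_i\int_{1/L}^{1/y_i}\mu.\tag{6}$$
When $\mu(n)=1/n$, the right side is $L$ times the entropy of $(y_i/L)_i$.

Neighboring runs share a gap, so we define the *width* of a run as $W=L-(y_0+y_\ell)/2$. In any partition into runs,
$$\sum W\le1,\qquad\sum L\le2.\tag{7}$$
Put $q=1+\sqrt r$. Then $\gamma_r=2\ln q$ and $2/q+(r-1)/q^2=1$.

**Lemma 3.** *Every run of at most $r$ updates satisfies $\sum_iy_i\ln(L/y_i)\le\gamma_rW$. Equality holds for the run of $r$ updates with gaps*
$$L\cdot\big(q^{-1},q^{-2},\dots,q^{-2},q^{-1}\big).\tag{8}$$

*Proof.* This is an instance of Gibbs' inequality. Let $w_0=w_\ell=1/q$, and let $w_i=1/q^2$ otherwise. Then $\sum_iw_i\le1$, so
$$\sum_iy_i\ln\frac{Lw_i}{y_i}\le\sum_i(Lw_i-y_i)\le0.$$
Also $\sum_iy_i\ln(1/w_i)=\gamma_rW$. For (8) we have $y_i=Lw_i$, which gives equality. ∎

In pattern (8), the gap between two packages is $1+\sqrt r$ times the gap inside a package. We can now bound the gain over a flat price.

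**Theorem 1.** *Let $f$ be nondecreasing and $C$ convex. If an $r$-package scheme induces a policy whose longest gap is $\Delta_{\max}$, then its profit is at most*
$$(\chi+\gamma_r+4\delta)\,\Pi_0,\qquad\delta=\min\{1,(r+1)\Delta_{\max}/T\}.$$
*In particular, $\Pi_r\le(\chi+\gamma_r+4)\Pi_0$.*

*Proof.* Assume that $\Pi_0\le1$ and that $K_0\ge1$ updates are sold. Take the partition from Proposition 1 and take $c$ from Lemma 1. Let $R$ be the total net value of the runs. The profit is at most $R+\chi\Pi_0$.

By submodularity, the run values sum to at most $V(\mathcal S)\le V_{K_0}$. Therefore
$$R\le\int_1^{K_0+1}\mu.\tag{9}$$
If $\mu(2)<0$, this gives $R\le1<\gamma_r$.

Otherwise, (5), (6) and Lemma 3 bound the net value of each run by
$$\sum_iy_i\Big(\ln\frac L{y_i}+2L\Big)\le\gamma_rW+2L^2.\tag{10}$$
Every span is at most $\delta$, so (7) gives $R\le\gamma_r+4\delta$. ∎

We next show that $\chi+\gamma_r$ is the exact long-run constant. To let $T$ grow, write $C(K)=T\varphi(K/T)$. Here $\varphi$ is a fixed convex nondecreasing function with $\varphi(0)=0$, which gives the cost per unit time at each update rate.

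**Theorem 2 (Long-Run Value of Timing).** *Fix $r\ge1$.*

*(a) If $f$ is bounded and $\Pi_q>0$ for some horizon, then*
$$\limsup_{T\to\infty}\ \Pi_r/\Pi_0\le\chi+\gamma_r.$$

*(b) Fix $\alpha\ge1$ and $\zeta>0$. There are a bounded, smooth, strictly increasing, concave $f$ and a cost $\varphi(\lambda)=a\lambda^\alpha$ with $a>0$ such that*
$$\liminf_{T\to\infty}\ \Pi_r/\Pi_0\ge\begin{cases}\gamma_r-\zeta,&\alpha=1,\\1+\gamma_r-\zeta,&\alpha>1.\end{cases}$$

*Proof.* For a general horizon, Section IV gives
$$h\big(T/(K+1)\big)\le v_K\le h(T/K).\tag{11}$$

*Part (a).* Suppose that $\Pi_q>0$ at horizon $T_0$. At that horizon $V_K\le Kh(T_0)$ and $C(K)\ge K\varphi'(0^+)$, so $h(T_0)>\varphi'(0^+)$. Choose $0<\lambda<1/T_0$ with $\lambda h(T_0)>\varphi(\lambda)$. Taking $K=\lfloor\lambda T\rfloor$ in (1) and using (11) shows that $\liminf\Pi_0/T>0$.

Fix $\delta>0$ and repeat the proof of Theorem 1. Either $R\le\Pi_0$, or (10) shows that the runs of span at most $\delta T$ have total net value at most $(\gamma_r+4\delta)\Pi_0$. There are at most $2/\delta$ other runs. With $f_\infty=\sup f$, each has value at most
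$$f_\infty L-\sum_iF(y_i)\le(r+1)\int_0^T[f_\infty-f(t)]\,dt=o(T).$$
Hence $\Pi_r\le(\chi+\gamma_r+4\delta)\Pi_0+o(T)$. Let $T\to\infty$ and then $\delta\to0$.

*Part (b), $\alpha=1$.* For $0<\varepsilon<1$, let
$$f_\varepsilon(t)=\ln\frac{1+t/\varepsilon}{1+\varepsilon t},\qquad f_\varepsilon'(t)=\frac{1-\varepsilon^2}{(t+\varepsilon)(1+\varepsilon t)}.$$
This cost has the required properties, and
$$h_\varepsilon(x)=\int_0^xtf_\varepsilon'(t)\,dt\le\min\{x,\ x^2/(2\varepsilon)\}.\tag{12}$$
By (1), (11) and (12), $\Pi_0\le T$.

Repeat pattern (8) with $L=1$, with neighboring runs sharing their end gaps. Any leftover time lengthens the last gap. The period is $1-1/q$ and the update rate is $\lambda_r=r/(1-1/q)$. Let $g_\varepsilon$ be the value of one run divided by the period.

Adding a constant to $f$ does not change run values, and $f_\varepsilon(t)+\ln\varepsilon\to\ln t$ in $L^1(0,1)$ as $\varepsilon\to0$. The run value thus tends to $\sum_iy_i\ln(1/y_i)$, and Lemma 3 gives $g_\varepsilon\to\gamma_r$. With $\varphi(\lambda)=\varepsilon\lambda$, Proposition 1 yields
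$$\liminf_{T\to\infty}\Pi_r/T\ge g_\varepsilon-\varepsilon\lambda_r.$$
The right side tends to $\gamma_r$.

*Part (b), $\alpha>1$.* For large $\Lambda$ and small $\eta>0$, put
$$\varphi(\lambda)=\frac{(\lambda/\Lambda)^\alpha}{\alpha-1},\qquad p=\frac{\alpha}{(\alpha-1)\Lambda},\qquad f(t)=f_\varepsilon(t)+\frac p\eta\big(1-e^{-t/\eta}\big).\tag{13}$$
Then $p\lambda-\varphi(\lambda)\le1$, with equality at $\lambda=\Lambda$. The new term in $f$ adds at most $p$ to $h$. Splitting the range of $\lambda$ at $\sqrt\Lambda$, we obtain
$$\frac{\Pi_0}T\le\sup_{\lambda>0}\Big[\min\Big\{1,\frac1{2\varepsilon\lambda}\Big\}+\min\{1,p\lambda\}\Big]\le1+\max\Big\{p\sqrt\Lambda,\frac1{2\varepsilon\sqrt\Lambda}\Big\}.$$
The right side does not depend on $\eta$, and it tends to $1$ as $\Lambda\to\infty$.

Now sell $\lfloor\Lambda T\rfloor$ single updates at times $\sqrt\eta,2\sqrt\eta,\dots$, and use the periodic packages for the rest of the horizon. Run values are additive in $f$. The new term alone gives each early update a value of at least $p(1-e^{-1/\sqrt\eta})^2$. Therefore
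$$\liminf_{T\to\infty}\frac{\Pi_r}T\ge\Lambda p\big(1-e^{-1/\sqrt\eta}\big)^2+(1-\Lambda\sqrt\eta)g_\varepsilon-\varphi(\Lambda+\lambda_r).$$
Let $\eta\to0$, then $\Lambda\to\infty$, and then $\varepsilon\to0$. The right side tends to $1+\gamma_r$. ∎

The additional $1$ thus appears for every strictly convex power law, including the cubic law used in the simulations of [1]. The source sells a short burst of cheap updates and keeps later updates scarce. In this example a flat price cannot collect both profits.

### C. Time-Dependent Pricing over a Finite Horizon

For $r=1$ we can improve the uniform bound of Theorem 1.

**Theorem 3.** *For every nondecreasing $f$ and every horizon, $\Pi_t\le2\Pi_0$ if $C$ is linear, and $\Pi_t\le3\Pi_0$ if $C$ is convex. These constants cannot be replaced by $1.62$ and $2.62$, respectively.*

*Proof.* Example 1 below proves the last sentence. For the upper bound, keep the notation from the proof of Theorem 1, with $\Pi_0\le1$. We must show that $R\le2$.

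If $\mu(4)<0$, then (9) gives $R\le1+\frac12+\frac13<2$. So assume that $\mu\ge0$ on $[1,4]$. Put $\beta=\frac12-\mu(3)$, which lies in $[0,\frac12]$.

By submodularity, the individual values of $\ell$ consecutive updates sum to at most their value as a run. By convexity of $F$ and (6), if that run has span $L$, their net values sum to at most
$$L\int_{1/L}^{(\ell+1)/L}\mu.\tag{14}$$
In particular, one update of span $s$ has net value at most $D(s)=s\int_u^{2u}\mu$, where $u=1/s$.

*Step 1: bounds on $D$.* We claim that
$$D(s)\le\tfrac56s\qquad(s\le\tfrac25),\tag{15}$$
$$D(s)\le s+(3s-2)\beta\qquad(\tfrac12\le s\le1),\tag{16}$$
$$D(s)\le(1-\beta/3)s\qquad(s\le\tfrac35).\tag{17}$$

For (15), first let $\frac52\le u\le3$. By (3),
$$\int_u^{2u}\mu\le\frac{3-u}2+\frac13+\frac14+\frac{2u-5}4=\frac56.$$
For $u\ge3$, note that $\int_u^{2u}dn/\lfloor n\rfloor$ is nonincreasing in $u$, because $\lfloor2u\rfloor\ge2\lfloor u\rfloor$. So (4) gives the bound $\frac{47}{60}+\frac1{30}<\frac56$.

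For (16), monotonicity gives $\int_3^{2u}\mu\le(2u-3)\mu(3)$, whichever side of $3$ the point $2u$ lies on. Hence
$$\int_u^{2u}\mu\le(2-u)+\tfrac12+(2u-3)(\tfrac12-\beta).$$
Multiplying by $s$ gives (16).

Inequality (17) follows from (15) for $s\le\frac25$ and from (16) for $\frac12\le s\le\frac35$. In between, let $\beta'=\max\{\beta,\frac16\}$. By (3) and monotonicity,
$$\int_u^{2u}\mu\le\tfrac{3-u}2+(2u-3)(\tfrac12-\beta'),$$
so $D(s)\le\frac12-(2-3s)\beta'$. It follows that
$$(1-\beta/3)s-D(s)\ge s-\tfrac12+(2-\tfrac{10}3s)\beta'\ge\tfrac49s-\tfrac16>0.$$

*Step 2: summation.* Update $k$ has span $x_k+x_{k+1}$. The spans of the odd-numbered updates sum to at most $1$, and so do those of the even-numbered updates. Each parity class therefore has at most one span above $\frac35$. If there is no such span, (17) gives $R\le2$. Three cases remain.

*Case 1: exactly one span $s$ exceeds $\frac35$, and $s\le\frac45$.* By (15) and (16), its class contributes at most
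$$s+(3s-2)\beta+\tfrac56(1-s)\le\tfrac{29}{30}+\tfrac25\beta.$$
The other class contributes at most $1-\beta/3$. The total is at most $\frac{59}{30}+\frac\beta{15}\le2$.

*Case 2: two spans exceed $\frac35$.* Let $\sigma$ be their sum. By (16), these two updates contribute at most $\sigma+(3\sigma-4)\beta$. By submodularity, they also contribute at most $V_2-2c\le\frac32$. By (15), all other updates contribute at most $\frac56(2-\sigma)$.

If $\sigma\ge\frac75$, then $R\le\frac32+\frac12$. Otherwise,
$$R\le\sigma+(3\sigma-4)\beta+\tfrac56(2-\sigma)\le\tfrac75+\tfrac\beta5+\tfrac12\le2.$$

*Case 3: some span $s$ exceeds $\frac45$.* Group that update with its immediate neighbors, where these exist. The group has at most three updates and span $L\ge s$, so $u=1/L\le\frac54$. By (14), (3) and $\mu\ge0$ on $[1,4]$, it contributes at most
$$L\Big[(2-u)+\tfrac12+\tfrac13+\tfrac{4u-4}3\Big]=\tfrac32L+\tfrac13.$$
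Every remaining span is below $\frac15$. Together these spans count each gap outside the group's span at most twice, and the group's outer gaps at most once. Their sum is thus at most $2(1-L)+(L-s)\le\frac65-L$. By (15),
$$R\le\tfrac32L+\tfrac13+\tfrac56(\tfrac65-L)=\tfrac23L+\tfrac43\le2.\qquad∎$$

**Example 1.** Let $T=1$, $C=0$, and
$$f(t)=2\cdot\mathbf 1\{t\ge\tfrac5{12}\}+\sum_{j=7}^{11}\frac{\mathbf 1\{t\ge1/j\}}{j-1}+\frac{12}{11}\mathbf 1\{t\ge\tfrac1{12}\}.$$
Then $m$ equals $1$ on $[1,\frac{12}5]$, $\frac16$ on $(\frac{12}5,7]$, $1/j$ on $(j,j+1]$ for $7\le j\le11$, and $0$ beyond $12$. Thus $v_1=1$ and $Kv_K\le1$ for all $K$, so $\Pi_0=1$.

Offer updates at $\frac1{12}$, $\frac12$ and $\frac{11}{12}$. The middle one has value $1$. Each outer one has value $\frac16+\frac1{11}+\frac1{12}\sum_{j=6}^{10}\frac1j$. Hence
$$\Pi_t\ge\frac32+\frac16\sum_{j=6}^{11}\frac1j>1.622.$$

For a convex cost, take an integer $\Lambda$ and put $C(K)=(K/\Lambda)^3/2$ and $p=3/(2\Lambda)$. Add the exponential term of (13) to $f$. The flat profit is at most $1+11p$ for $K\le11$, and at most $pK-C(K)\le1$ for $K\ge12$.

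Offer $\Lambda$ further updates at $\sqrt\eta,\dots,\Lambda\sqrt\eta$. As $\eta\to0$ and then $\Lambda\to\infty$, the revenue gains at least $\frac32$ and the cost tends to $\frac12$. The ratio $\Pi_t/\Pi_0$ eventually exceeds $2.62$.

Both ratios survive adding a sufficiently small multiple of $t$ to $f$ and of $K$ to $C$. So both costs may be taken strictly increasing.

## VI. Properties Relative to Quantity-Based Pricing

We now answer Question 2.

**Theorem 4 (Loss Against the Optimal Profit).** *Let $f$ be nondecreasing and $C$ convex. Suppose that $K^*\ge1$ maximizes $V_K-C(K)$, and put $N=K^*+1$. Then*
$$\Pi_q\le(\log_4N+1)\,\Pi_t,\qquad\Pi_q\le\Big(\frac{\ln N}{\gamma_r}+5\Big)\Pi_r.$$
*Conversely, for all $K^*,r\ge1$ and $\zeta>0$, there are a strictly increasing concave $f$ and a strictly increasing convex $C$ with optimal count $K^*$ and*
$$\Pi_q/\Pi_r\ge\ln N/\gamma_r-\zeta.$$

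*Proof.* *Lower bound.* Take $f=f_\varepsilon$ and $C(K)=\varepsilon K+2\max\{0,K-K^*\}$. By (12), $m(n)\le1/n$. Equation (6) with $c=0$, Lemma 3 and (7) then give $\Pi_r\le\gamma_r$.

We have $v_K\le1$ for all $K$, and $V_K\to\ln(K+1)$ as $\varepsilon\to0$. For small $\varepsilon$, the unique optimal count is therefore $K^*$, and $\Pi_r>0$. Also $\Pi_q\to\ln N$, which proves the claim.

*Setup for the upper bounds.* Now take $c=C(K^*)/K^*$, $\mu=m-c$ and $M(v)=\int_1^v\mu$. The function $M$ is concave, and $\Pi_q=M(N)$.

A policy with at most $K^*$ updates costs at most $c$ per update. By Proposition 1, any partition of such a policy into runs of at most $r$ updates has total net value at most $\Pi_r$.

Optimality of $K^*$ gives $v_{K^*}\ge C(K^*)-C(K^*-1)\ge c$. Thus $\mu\ge0$ on $[1,K^*]$ and $M(N)\ge M(K^*)$. By concavity,
$$M(w)\le M(v)\qquad\text{if }1\le w\le v\le N\text{ and }w\le K^*.\tag{18}$$

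*Time-dependent pricing.* For an integer $2\le n\le N$, sell $n-1$ equally spaced updates. By (6),
$$M(n)-M(n/2)\le\frac n{2(n-1)}\Pi_t.$$
Let $J=\lfloor\log_2N\rfloor$. Summing over $n=2,4,\dots,2^J$ gives
$$M(2^J)\le\Big(\frac J2+\frac12\sum_{j=1}^J\frac1{2^j-1}\Big)\Pi_t.$$
Concavity and the case $n=N$ give
$$M(N)-M(2^J)\le\frac{N-2^J}{N-1}\Pi_t\le\big(\theta+2^{-J-1}\big)\Pi_t,\qquad\theta=1-\frac{2^J}N<\frac12.$$
Moreover,
$$2^{-J}+\sum_{j=1}^J\frac1{2^j-1}\le\sum_{j\ge1}\frac1{2^j-1}\le\frac53.$$
Hence $\Pi_q\le(J/2+\theta+\frac56)\Pi_t$. Finally,
$$\log_4N-J/2\ge\theta/\ln4\ge\tfrac23\theta\ge\theta-\tfrac16,$$
which proves the first bound.

*Packages.* If $N\le r+1$, one package earns $\Pi_q$. So assume that $N>r+1$, and now let $J=\lfloor\log_qN\rfloor$. Since $q\le r+1$, we have $J\ge1$. We use two families of policies.

First let $v\ge1$ and $1\le\ell\le r$, with $(\ell+1)v\le N$. Place $\lfloor v\rfloor$ consecutive runs of $\ell$ updates at spacing $1/((\ell+1)v)$, lengthening the last gap if needed. Since $\ell\lfloor v\rfloor+1\le(\ell+1)v$, the policy fits and has at most $K^*$ updates. By (6) and $\lfloor v\rfloor\ge v/2$,
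$$M((\ell+1)v)-M(v)\le2\Pi_r.\tag{19}$$

Second, let $0\le j\le J-2$ and $u=q^j$. Place $B=\lfloor(qu-1)/(q-1)\rfloor$ copies of pattern (8) with span $1/u$. They fit because $B(1-1/q)+1/q\le u$. They use $Br\le(qu-1)(q-1)\le q^2u-1\le K^*$ updates.

Write $A_j=M(q^{j+1})-M(q^j)$. By (18), $A_j\ge0$ for $j\le J-1$. By (6),
$$\frac Bu\big[A_j+(1-2/q)A_{j+1}\big]\le\Pi_r.$$
For $j=0$ we have $B=u=1$, and in particular $A_0\le\Pi_r$. For $j\ge1$ we have $B\ge q(u-1)/(q-1)$, so
$$A_j+(1-2/q)A_{j+1}\le\Big(1-\frac1q\Big)\Big(1+\frac1{q^j-1}\Big)\Pi_r.$$
Sum these inequalities over $0\le j\le J-2$, add $(1-2/q)A_0\le(1-2/q)\Pi_r$, and divide by $2-2/q$. Since $\sum_{j\ge1}1/(q^j-1)\le2$, we obtain
$$M(q^{J-1})\le(J/2+1)\Pi_r.$$
This also holds trivially when $J=1$.

It remains to pass from $q^{J-1}$ to $N$. Let $w=N/(r+1)$, so that $1<w\le K^*$. Since $q^2\le2(r+1)$, we have $w\le2q^{J-1}\le N$. Apply (19) with $\ell=r$, then (18), and then (19) with $\ell=1$:
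$$M(N)\le M(w)+2\Pi_r\le M(2q^{J-1})+2\Pi_r\le M(q^{J-1})+4\Pi_r.$$
Thus $\Pi_q\le(J/2+5)\Pi_r$, and $J/2\le\ln N/\gamma_r$. ∎

The inequality $\Pi_q<2\Pi_t$ of [1] can therefore fail for concave age costs whenever $K^*\ge16$. Moreover, guaranteeing a fraction $\rho$ of the optimal profit on all instances with optimal count $K^*$ requires packages of size $r\ge(N^{\rho/2}-1)^2$.

## VII. Numerical Results

A simple saturating cost already comes close to the constants of Theorem 2. Take $f(t)=t/(1+t)$, no operational cost, and a long horizon. Here $h(x)=\ln(1+x)-x/(1+x)$. The best flat price earns $\max_xh(x)/x\approx0.2162$ per unit time, with an update about every $2.16$ time units.

The table evaluates pattern (8) for two package sizes. A run with gaps $y_i$ has value $\sum_i\ln(1+y_i)-\ln(1+L)$.

| Package size $r$ | Span $L$ | Profit per unit time | Ratio to flat pricing | Bound $\gamma_r$ |
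|---|---|---|---|---|
| 1 | 3 | 0.2975 | 1.376 | 1.386 |
| 4 | 4.5 | 0.4481 | 2.072 | 2.197 |

For this cost, selling only at scheduled times raises the profit by about $37.6\%$. By Theorem 2, no bounded age cost allows a long-run increase above $\ln4-1\approx38.6\%$ under a linear operational cost.

## VIII. Conclusions

Once the age cost may be non-convex, time-dependent pricing can beat a flat price, but never by more than a factor of three. For bounded age costs and long horizons, the exact factor is $\ln4$ under linear operational costs and $1+\ln4$ under convex ones. Packages of $r$ updates replace $\ln4$ by $2\ln(1+\sqrt r)$. The same constant governs the worst-case loss against quantity-based pricing, which is logarithmic in the optimal number of updates.

We have not determined the exact finite-horizon constants for time-dependent pricing. They lie in $[1.62,2]$ for linear operational costs and in $[2.62,3]$ for convex ones.
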